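# A SHARP REGULARITY THRESHOLD FOR THE SCALABILITY OF BLOCK PARAREAL PRECONDITIONERS IN PARABOLIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular in time a parabolic operator must be for the block parareal preconditioner of Mathew, Sarkis and Schaerer to be scalable. Scalable means that the spectral bounds are independent of the spatial mesh and of the number $\hat k$ of coarse intervals, for a fixed horizon and a fixed number of fine steps per interval. We treat backward Euler discretizations of bounded, coercive, possibly nonsymmetric operators, and show that the critical Hölder exponent is $1/2$. Without a terminal penalty, one parareal iteration is scalable for every exponent $\alpha\ge1/2$. For each $\alpha<1/2$ there is a one-dimensional diffusion equation on which no fixed number of standard iterations is scalable. With sufficiently refined coarse steps and large $\hat k$, the threshold for $n$ iterations is $1/(2n)$. A terminal penalty destroys scalability even for the heat equation, but for $\alpha\ge1/2$ it is restored by $O(\sqrt{\hat k})$ additional coarse steps near the final time.

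**Key words.** Parareal, optimal control, nonautonomous parabolic equations, spectral equivalence, scalability

**AMS subject classifications.** 65F08, 65M55, 49M41, 35K90

## 1. Introduction

Let $\Omega$ be a bounded domain, let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm of $L^2(\Omega)$, and let $\|\cdot\|$ be an equivalent Hilbert norm on $Y=H_0^1(\Omega)$. Consider operators $\mathcal A(t):Y\to Y'$, not necessarily symmetric, with

$$(\mathcal A(t)v,v)\ge\|v\|^2,\qquad |(\mathcal A(t)v,w)|\le\kappa\|v\|\,\|w\|. \tag{1.1}$$

We scale the horizon to $[0,1]$. Given a bounded control operator $\mathcal B$ with values in $L^2(\Omega)$, a target $\tilde y$, and weights $r>0$, $s\ge0$, the control problem is to minimize

$$\frac12\int_0^1|z-\tilde y|^2dt+\frac r2\int_0^1|u|^2dt+\frac s2|z(1)-\tilde y(1)|^2 \tag{1.2}$$

subject to $z_t+\mathcal A(t)z=\mathcal Bu$ with given $z(0)$.

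Mathew, Sarkis and Schaerer [13] precondition the discrete optimality system using $n$ iterations of the parareal algorithm [12], on $\hat k$ coarse intervals of $\hat m$ fine steps each. The quality of their preconditioner is measured by two spectral equivalence constants $\gamma_{\min}$ and $\gamma_{\max}$. We call it *scalable* if, for fixed $n$ and $\hat m$, both $\gamma_{\max}$ and $1/\gamma_{\min}$ are bounded independently of $\hat k$ and the mesh size $h$. This is the regime of [13, Table 5.8]. The problem in [13] is posed for a general coercive operator, but the analysis uses the eigenvectors of one symmetric matrix. We ask what regularity in time scalability actually requires.

Write $\|A\|_Y$ for the norm of the bilinear form $(Av,w)$ with respect to $\|\cdot\|$, and suppose that

$$\|\mathcal A(t)-\mathcal A(t')\|_Y\le L|t-t'|^\alpha. \tag{1.3}$$

For backward Euler propagators and a uniform fine time grid we prove the following.

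1. If $\alpha\ge1/2$ and $s=0$, one parareal iteration is scalable (Corollary 4.2).
2. For each $\alpha<1/2$ there is a diffusion coefficient on $(0,1)$ for which $\gamma_{\max}\ge\hat m\,\hat k^{1-2\alpha-o(1)}$ along a sequence of grids. This holds for every fixed $n$, with one coarse step per interval and $\hat m\ge3$ (Theorem 5.2).
3. With $\min(\hat m,\lceil\hat k^\alpha\rceil)$ coarse steps per interval and large $\hat k$, $n$ iterations are scalable if $\alpha\ge1/(2n)$. No uniform refinement of the coarse step lowers this threshold.
4. If $s>0$, the standard method is not scalable even for the heat equation (Proposition 5.3). For $\alpha\ge1/2$, at most $4\sqrt{s\hat k}$ additional coarse steps restore scalability.

The upper bounds require no elliptic regularity and no condition on the spatial mesh. A variant with the same number of sweeps also has bounds independent of $\hat m$ (Theorem 4.3).

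The exponent $1/2$ comes from a resonance. An oscillation of the coefficients with amplitude $\omega$ and period $1/\hat k$ converts a mode with decay rate $\hat k$ into the slowest mode. Each interval contributes an error of size $\omega/\sqrt{\hat k}$ that the coarse propagator does not see, and these contributions add up to $\omega\sqrt{\hat k}$.

The closest earlier bound is [13, Theorem 4.1]. For a constant symmetric operator and $s=0$ it gives $\gamma_{\max}=O(\hat m\hat k)$ at fixed $n$. Parareal was later used as an inexact inner solver for the same problem in [6]. Sharp convergence bounds for constant or simultaneously diagonalizable propagators are given in [9, 5, 17, 18], and the factor $\sqrt{\hat m}$ in our estimates is known in that setting [5, 18]. The general bounds of [8] use smoothness constants that depend on $h$ for rough data. The experiments in [16], with a smooth scalar factor in time, show little effect of time dependence.

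The diagonalization-based control preconditioners [1, 11] are analyzed for time-independent operators. The time-parallel solvers [3, 14] need no regularity in time, but they work in parabolic energy norms. The cost (1.2) calls for equivalence in $L^2$ of a squared operator, and such equivalence need not be inherited from the unsquared one [2].

Our freezing of coefficients is borrowed from nonautonomous maximal regularity theory. There, regularity holds for $\alpha>1/2$ [10] and can fail at $\alpha=1/2$ [7, 15], so our endpoint result cannot be read off from that theory. Coefficients oscillating on the parabolic scale also drive the counterexample in [15].

In § 2 we recall the preconditioner. In § 3 we estimate the parareal error matrix, and in § 4 we deduce the spectral bounds. The lower bounds are proved in § 5. Below, $C$ and $c$ are positive constants depending only on $\kappa$, while $C_n$ and $c_n$ may also depend on $n$.

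## 2. The discrete system and its preconditioner

Let $Y_h\subset Y$ and the discrete control space be arbitrary finite-dimensional spaces, with $L^2$-orthonormal bases. Put $\Delta T=1/\hat k$, $\tau=\Delta T/\hat m$, $\hat l=\hat k\hat m$ and $T_k=k\Delta T$. Let $A_l$ and $B_h$ be the Galerkin matrices of $\mathcal A(l\tau)$ and $\mathcal B$. With $z_0=0$, define

$$(\mathbf{Ez})_l=z_l-z_{l-1}+\tau A_lz_l,\qquad(\mathbf{Nu})_l=-\tau B_hu_l,\qquad\mathbf G=r\tau\mathbf I.$$

We identify $\mathbf z$ with its piecewise linear interpolant in time and set

$$\mathbf z^T\mathbf{Kz}=\|\mathbf z\|_s^2:=\int_0^1|z(t)|^2dt+s|z(1)|^2.$$

For a linear function on a step of length $\tau$,

$$\tau|z(t_*)|^2\le4\int|z(t)|^2dt\quad\text{at either endpoint }t_*. \tag{2.1}$$

Let $\mathbf X=\mathbf E^{-T}\mathbf K\mathbf E^{-1}$. The optimality system reduces [13, § 3] to one with the matrix

$$\mathbf H=\begin{bmatrix}\mathbf X^{-1}&\mathbf N\\ \mathbf N^T&-\mathbf G\end{bmatrix}.$$

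Put $R_\nu(\zeta)=(1+\zeta/\nu)^{-\nu}$. The fine and coarse propagators on $[T_{k-1},T_k]$ are

$$F_k=(I+\tau A_{k\hat m})^{-1}\cdots(I+\tau A_{(k-1)\hat m+1})^{-1},\qquad G_k=R_{\nu_k}(\Delta T A_{k\hat m}),$$

with integers $1\le\nu_k\le\hat m$. The standard method has $\nu_k=1$. For coarse sequences $\mathbf e=(e_1,\dots,e_{\hat k})$, always with $e_0=0$, define

$$(\mathbf{Ce})_k=e_k-F_ke_{k-1},\qquad(\mathbf C_0\mathbf e)_k=e_k-G_ke_{k-1},\qquad\mathbf Q=\mathbf I-\mathbf C_0^{-1}\mathbf C.$$

The identity diagonal blocks give the usual parareal iteration, as analyzed in [13, Lemma 4.3].

If $\mathbf{Ez}=\mathbf f$, the values $Z_k=z(T_k)$ solve $\mathbf{CZ}=\mathbf S$, where $S_k$ is obtained by marching across interval $k$ from zero with source $\mathbf f$. Parareal computes

$$\mathbf Z^{i+1}=\mathbf Z^i+\mathbf C_0^{-1}(\mathbf S-\mathbf{CZ}^i),\qquad\text{so that}\qquad\mathbf Z-\mathbf Z^n=\mathbf Q^n(\mathbf Z-\mathbf Z^0).$$

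Take $\mathbf Z^0=0$, and let $\mathbf z^n$ be obtained by marching on each interval $k$ from $Z_{k-1}^n$ with source $\mathbf f$. This function may jump at the coarse times. Define $\mathbf X_n$ by $\mathbf f^T\mathbf X_n\mathbf f=\|\mathbf z^n\|_s^2$. This is the matrix $\mathbf E_n^{-T}\widehat{\mathbf K}\mathbf E_n^{-1}$ of [13], and it is positive definite because $\mathbf z^n$ determines $\mathbf f$.

The preconditioner is $\widetilde{\mathbf P}=\operatorname{blockdiag}(\mathbf X_n^{-1},\mathbf G)$, and $\gamma_{\min},\gamma_{\max}$ are the best constants in

$$\gamma_{\min}\mathbf X\le\mathbf X_n\le\gamma_{\max}\mathbf X. \tag{2.2}$$

They govern the ratio of the largest to the smallest eigenvalue modulus of $\widetilde{\mathbf P}^{-1}\mathbf H$ as follows. The upper bound is the argument of [13, Theorem 4.4].

**Lemma 2.1.** *Let $\mu_{\max}=\|\mathcal B\|^2(1+s)/r$. For any positive definite $\mathbf X_n$ with best constants (2.2),*

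$$\frac{\gamma_{\max}}{1+\mu_{\max}}\le\operatorname{cond}(\widetilde{\mathbf P}^{-1}\mathbf H)\le\sqrt{1+\mu_{\max}}\;\frac{\max(\gamma_{\max},1)}{\min(\gamma_{\min},1)}.$$

*Proof.* Each $(I+\tau A_l)^{-1}$ is a contraction. Hence $|(\mathbf E^{-1}\mathbf{Nu})_l|^2\le\|\mathcal B\|^2\tau\sum_i|u_i|^2$, and $\mathbf N^T\mathbf{XN}\le\mu_{\max}\mathbf G$.

With $\mathbf P=\operatorname{blockdiag}(\mathbf X^{-1},\mathbf G)$, the square of $\mathbf P^{-1/2}\mathbf H\mathbf P^{-1/2}$ is block diagonal with spectrum in $[1,1+\mu_{\max}]$. Conjugating by $\mathbf P^{1/2}\widetilde{\mathbf P}^{-1/2}$ gives the upper bound.

Rayleigh quotients at vectors $(\mathbf w,0)$ show that the largest eigenvalue is at least $\gamma_{\max}$. For $\mathbf y=(-\mathbf{XNu},\mathbf u)$ we have $\mathbf{Hy}=(0,-(\mathbf G+\mathbf N^T\mathbf{XN})\mathbf u)$. Thus $\|\mathbf{Hy}\|_{\widetilde{\mathbf P}^{-1}}\le(1+\mu_{\max})\|\mathbf y\|_{\widetilde{\mathbf P}}$, and some eigenvalue has modulus at most $1+\mu_{\max}$. □

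## 3. Powers of the parareal error matrix

The estimates involve the oscillation of the operators and the defects of the coarse steps:

$$\omega=\max_{|l-l'|\le\hat m}\|A_l-A_{l'}\|_Y,\qquad\delta_k=\frac1{\nu_k}-\frac1{\hat m},\qquad\delta=\max_k\delta_k,\qquad\eta^2=\sum_{k=1}^{\hat k}\frac{\delta_k^2}{(\hat k+1-k)^4}.$$

Set $\rho=\delta+\omega$ and

$$\Lambda_n=\rho^{n-1}\Big(\delta+\omega\sqrt{\hat k}+(\omega+\eta)\sqrt{s\hat k}\Big). \tag{3.1}$$

We use the auxiliary norm

$$[v]^2=\min_{b\in Y_h}\big(|v-b|^2+\Delta T\|b\|^2\big),$$

which satisfies $[v]\le|v|$ and $[v]^2\le\Delta T\|v\|^2$. For coarse sequences, put

$$\|\mathbf v\|_2^2=\sum_k|v_k|^2,\qquad\|\mathbf v\|_{\mathcal E}^2=\max_k|v_k|^2+\sum_k[v_k]^2.$$

Call $\Psi=J_\nu\cdots J_1$ *admissible* if $J_i=(I+\sigma A^{(i)})^{-1}$, where $\sigma=\Delta T/\nu$ and each $A^{(i)}$ satisfies (1.1). The matrices $F_k$, $G_k$ and their transposes are admissible.

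**Lemma 3.1.** *Let $\Psi$ be admissible.*

(i) *$|v|^2-|\Psi v|^2\ge c[v]^2$.*

(ii) *$|v-\Psi v|\le C[v]$.*

(iii) *If $\Psi'$ is admissible with the same $\nu$, and $\|A^{(i)}-A'^{(i)}\|_Y\le\epsilon$ for all $i$, then $|((\Psi-\Psi')v,p)|\le C\epsilon[v][p]$.*

*Proof.* Put $v_i=J_i\cdots J_1v$, $d=|v|^2-|v_\nu|^2$ and $S=\sigma\sum_{i=1}^\nu\|v_i\|^2$. From $v_{i-1}=v_i+\sigma A^{(i)}v_i$ we see that $|v_i|$ is nonincreasing, that $2S\le d$, and that

$$|(v-v_i,w)|\le\kappa(\Delta T\,S)^{1/2}\|w\|. \tag{3.2}$$

Choose $i\ge1$ with $\Delta T\|v_i\|^2\le S$. Then

$$|v-v_i|^2=|v|^2-|v_i|^2-2(v-v_i,v_i)\le d+2\kappa S.$$

Taking $b=v_i$ in the definition of $[v]$ proves (i).

Now let $b$ be the minimizer in that definition, and put $w_i=v_i-b$. Test $w_i-w_{i-1}+\sigma A^{(i)}w_i=-\sigma A^{(i)}b$ with $2w_i$ and sum, to obtain

$$|w_\nu|^2+\sigma\sum_i\|w_i\|^2\le|v-b|^2+\kappa^2\Delta T\|b\|^2.$$

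This gives (ii), and also $S\le C[v]^2$.

For (iii), telescoping and the resolvent identity give

$$((\Psi-\Psi')v,p)=\sigma\sum_i\big((A'^{(i)}-A^{(i)})v_i',p_i\big),\qquad v_i'=J_i'\cdots J_1'v,\quad p_i=J_i^T\cdots J_\nu^Tp. \tag{3.3}$$

Apply Cauchy–Schwarz and the bound on $S$ for $\Psi'$ and $\Psi^T$. □

**Lemma 3.2.** *Let $v_0=0$ and $v_k=\Phi_kv_{k-1}+g_k$, with admissible $\Phi_k$. If $|(g_k,p)|\le b_k[p]$ for all $p$, then $\|\mathbf v\|_{\mathcal E}^2\le C\sum_kb_k^2$.*

*Proof.* We have $|\Phi_kv_{k-1}|^2=|v_k-g_k|^2\ge|v_k|^2-2b_k[v_k]$. Lemma 3.1(i) therefore gives, for every $K$,

$$|v_K|^2+c\sum_{k<K}[v_k]^2\le2\sum_{k\le K}b_k[v_k].$$

Use $[v_K]\le|v_K|$ and Cauchy–Schwarz. □

The next lemma treats a frozen operator. Since $R_{\hat m}-R_\nu$ vanishes to second order at zero, the resulting decay is summable with room to spare. This takes the place of maximal regularity.

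**Lemma 3.3.** *Let $A$ satisfy (1.1), and put $X=\Delta TA$ and $\delta'=1/\nu-1/\hat m$, where $1\le\nu\le\hat m$. For positive integers $\mu_1,\mu_2,\dots$, define*

$$y_0=(R_{\hat m}-R_\nu)(X)v,\qquad y_j=R_{\mu_j}(X)y_{j-1}.$$

*Then*

$$|y_j|\le\frac{C\delta'|v|}{(1+j)^2},\qquad[y_j]\le\frac{C\delta'|v|}{(1+j)^{5/2}},\qquad|(y_0,p)|\le C\delta'[v][p].$$

*Proof.* The numerical range of $X$ lies in $\Sigma=\{\zeta:|\zeta|\le\kappa\operatorname{Re}\zeta\}$. By [4], $\|f(X)\|\le(1+\sqrt2)\sup_\Sigma|f|$ for rational $f$ without poles in $\Sigma$.

Let $\zeta\in\Sigma$ and $\xi=\operatorname{Re}\zeta$. Differentiation gives

$$\partial_\mu R_\mu(\zeta)=-R_\mu(\zeta)\int_0^{\zeta/\mu}\frac{u\,du}{(1+u)^2}. \tag{3.4}$$

Since $|R_\mu(\zeta)|\le R_\nu(\xi)$ for $\mu\ge\nu$, it follows that $|R_{\hat m}(\zeta)-R_\nu(\zeta)|\le\frac12\delta'|\zeta|^2R_\nu(\xi)$. For $\nu\ge2$, use $R_\nu(\xi)\le(1+\xi/2)^{-2}$. For $\nu=1<\hat m$, use in addition $|R_{\hat m}-R_1|\le2\le4\delta'$. In both cases

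$$R_{\hat m}(\zeta)-R_\nu(\zeta)=E(\zeta)\Big(\frac\zeta{1+\zeta}\Big)^2,\qquad\sup_\Sigma|E|\le C\delta'.$$

Hence $(y_0,p)=\big(E(X)(I-R_1(X))v,\,(I-R_1(X^T))p\big)$, and Lemma 3.1(ii) gives the last assertion.

Next, $|R_\mu(\zeta)|\le(1+\xi)^{-1}$ for $\mu\ge1$. The binomial theorem gives

$$\xi^2(1+\xi)^{-j-2}\le C(1+j)^{-2},\qquad\xi^3(1+\xi)^{-j-2}\le C(1+j)^{-3},$$

the second for $j\ge1$. These inequalities bound $|y_j|$ and $|Xy_j|$. Finally, use $[y_j]^2\le(Xy_j,y_j)$ for $j\ge1$, and $[y_0]\le|y_0|$. □

**Proposition 3.4.** *There is $c_0=c_0(\kappa)>0$ with the following property. Let $\mathbf v=\mathbf Q^n\mathbf e$, with $n\ge1$. Then*

$$\|\mathbf v\|_2+\sqrt{s\hat k}\,\big(|v_{\hat k-1}|+|v_{\hat k}|\big)\le C^n\Lambda_n\|\mathbf e\|_2. \tag{3.5}$$

*If $n=1$ or $\rho\le c_0$, the same bound holds for $\mathbf v=\mathbf Q^n(\mathbf I-\mathbf Q^n)^{-1}\mathbf e$.*

*Proof.* *Part 1* (one iteration). Consider

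$$v_i=\Phi_iv_{i-1}+(F_i-G_i)e_{i-1},\qquad v_0=0. \tag{3.6}$$

The choice $\Phi_i=G_i$ gives $\mathbf v=\mathbf{Qe}$. The choice $\Phi_i=F_i$ gives $\mathbf v=\mathbf C^{-1}(\mathbf C_0-\mathbf C)\mathbf e=\mathbf Q(\mathbf I-\mathbf Q)^{-1}\mathbf e$. We treat both together.

Put $\bar F_k=R_{\hat m}(\Delta TA_{k\hat m})$. For $i>k$, let $\Phi_{i,k}$ be $\Phi_i$ with all its operators replaced by $A_{k\hat m}$. We propagate each frozen defect with the operator of the interval where it arose:

$$y_{k,k}=(\bar F_k-G_k)e_{k-1},\qquad y_{i,k}=\Phi_{i,k}y_{i-1,k},\qquad(\mathbf{Ye})_i=\sum_{k\le i}y_{i,k}.$$

Lemma 3.3 gives $|y_{i,k}|\le C\delta_k(1+i-k)^{-2}|e_{k-1}|$. By Young's convolution inequality and Cauchy–Schwarz,

$$\|\mathbf{Ye}\|_2\le C\delta\|\mathbf e\|_2,\qquad|(\mathbf{Ye})_{\hat k-1}|+|(\mathbf{Ye})_{\hat k}|\le C\eta\|\mathbf e\|_2. \tag{3.7}$$

The remainder $\mathbf w=\mathbf v-\mathbf{Ye}=:\mathbf{We}$ satisfies $w_i=\Phi_iw_{i-1}+g_i$, where

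$$g_i=(F_i-\bar F_i)e_{i-1}+\sum_{k<i}(\Phi_i-\Phi_{i,k})y_{i-1,k}.$$

The operators in $\Phi_i$ differ from $A_{k\hat m}$ by at most $(i-k)\omega$. Lemmas 3.1(iii) and 3.3 thus give

$$|(g_i,p)|\le C\omega\Big(|e_{i-1}|+\sum_{k<i}(i-k)^{-3/2}|e_{k-1}|\Big)[p].$$

The kernel is summable, so Lemma 3.2 yields

$$\|\mathbf{We}\|_{\mathcal E}\le C\omega\|\mathbf e\|_2. \tag{3.8}$$

Since $\|\mathbf w\|_2\le\sqrt{\hat k}\,\|\mathbf w\|_{\mathcal E}$, both assertions follow for $n=1$.

*Part 2* (powers). Take $\Phi_i=G_i$, so that $\mathbf Q=\mathbf Y+\mathbf W$. Writing $F_i-G_i=(F_i-\bar F_i)+(\bar F_i-G_i)$, we obtain $|((F_i-G_i)v,p)|\le C\rho[v][p]$ from Lemmas 3.1(iii) and 3.3. Hence Lemma 3.2 gives

$$\|\mathbf{Qe}\|_{\mathcal E}\le C\rho\|\mathbf e\|_{\mathcal E}. \tag{3.9}$$

Now use the identity

$$\mathbf Q^n=\mathbf Y^n+\sum_{i=0}^{n-1}\mathbf Q^i\mathbf W\mathbf Y^{n-1-i}.$$

By (3.7)–(3.9), the sum applied to $\mathbf e$ has $\mathcal E$-norm at most $C^n\omega\rho^{n-1}\|\mathbf e\|_2$. The term $\mathbf Y^n\mathbf e$ is estimated by (3.7). This proves (3.5), with the factor $\sqrt{\hat k}$ occurring only once.

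*Part 3* (inverses). We have $\mathbf Q^n(\mathbf I-\mathbf Q^n)^{-1}=\sum_{i\ge1}\mathbf Q^{ni}$. If $C\rho\le1/2$, then $\sum_{i\ge1}C^{ni}\Lambda_{ni}\le2C^n\Lambda_n$. □

## 4. Spectral equivalence and scalability

**Theorem 4.1.** *Assume (1.1), and let $\Lambda_n$ be given by (3.1). For every $n\ge1$,*

$$\gamma_{\max}^{1/2}\le1+C^n\sqrt{\hat m}\,\Lambda_n.$$

*If $n=1$ or $\rho\le c_0$, the same bound holds for $\gamma_{\min}^{-1/2}$.*

*Proof.* Let $\mathbf v=\mathbf Z-\mathbf Z^n$. On interval $k$, the function $\mathbf z-\mathbf z^n$ is the homogeneous fine solution starting from $v_{k-1}$. By contractivity,

$$\|\mathbf z-\mathbf z^n\|_s^2\le\Delta T\big(\|\mathbf v\|_2^2+s\hat k|v_{\hat k-1}|^2\big). \tag{4.1}$$

We have $\mathbf v=\mathbf Q^n\mathbf Z$, and (2.1) gives $\tau\|\mathbf Z\|_2^2\le4\|\mathbf z\|_0^2$. Proposition 3.4 therefore implies

$$\|\mathbf z-\mathbf z^n\|_s\le C^n\sqrt{\hat m}\,\Lambda_n\|\mathbf z\|_s.$$

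This is the first assertion.

We also have $\mathbf v=\mathbf Q^n(\mathbf I-\mathbf Q^n)^{-1}\mathbf Z^n$. This matrix is strictly lower triangular, so only $Z_1^n,\dots,Z_{\hat k-1}^n$ enter. These are the right limits of $\mathbf z^n$ at the coarse times, so $\tau\sum_{k<\hat k}|Z_k^n|^2\le4\|\mathbf z^n\|_0^2$. The second part of Proposition 3.4 gives $\|\mathbf z-\mathbf z^n\|_s\le C^n\sqrt{\hat m}\,\Lambda_n\|\mathbf z^n\|_s$. □

**Corollary 4.2.** *Assume (1.1) and (1.3).*

(a) *Let $\alpha\ge1/2$ and $n=1$. If $s=0$, take $\nu_k=1$. If $s>0$, take*

$$\nu_k=\min\Big(\hat m,\Big\lceil\sqrt{s\hat k}\,(\hat k+1-k)^{-4/3}\Big\rceil\Big). \tag{4.2}$$

*A coarse sweep then has at most $\hat k+4\sqrt{s\hat k}$ steps, and $\Lambda_1\le3+L(1+\sqrt s)$.*

(b) *Let $\alpha\ge1/(2n)$ and $\nu_k=\min(\hat m,\lceil\hat k^\alpha\rceil)$. Then $\Lambda_n\le(2+L)^n(1+\sqrt s)$, and $\rho\le c_0$ for $\hat k\ge k_0(\kappa,L,\alpha)$.*

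*In case (a), and in case (b) for $\hat k\ge k_0$, both $\gamma_{\max}$ and $1/\gamma_{\min}$ are $O(\hat m)$, uniformly in $h$ and $\hat k$.*

*Proof.* We have $\omega\le L\hat k^{-\alpha}$ and $\sum_{j\ge1}j^{-4/3}<4$. For (4.2), with $j=\hat k+1-k$,

$$\nu_k-1\le\sqrt{s\hat k}\,j^{-4/3},\qquad\sqrt{s\hat k}\,\delta_k\le j^{4/3}.$$

The first inequality gives the step count. The second gives $s\hat k\eta^2\le\sum_jj^{-4/3}<4$. This proves (a). In (b), $\delta\le\hat k^{-\alpha}$ and $\eta\le2\hat k^{-\alpha}$, which we substitute in (3.1). □

*Remark 1.* Part (a) does not assume that the parareal iteration is a contraction. It uses only that $\mathbf C_0^{-1}\mathbf C$ and its inverse are bounded. The choice (4.2) applies to the adjoint state the familiar practice of grading time steps toward nonsmooth data [19]. In part (b), the coarse steps are cheaper than the fine ones only if $\hat m\gg\hat k^\alpha$, which makes it desirable to remove the factor $\hat m$.

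That factor arises because the initial error consists of point values of $\mathbf z$. It can be replaced by an average. Define $Z_k^0$ by marching across interval $k$ from zero, multiplying the source at the $i$th local step by $(i-1)/\hat m$. Let $\mathbf z^0$ be obtained by marching on each interval from $Z_{k-1}^0$ with the full source. Perform $n$ parareal iterations from $\mathbf Z^0$, and define

$$\mathbf f^T\mathbf X_n'\mathbf f=\|\mathbf z^0\|_0^2+\Delta T\|\mathbf Z^n-\mathbf Z^0\|_2^2+s|Z_{\hat k}^n|^2. \tag{4.3}$$

The sweep giving $\mathbf z^0$ also supplies the first residual. Applying $\mathbf X_n'$ thus takes $n+1$ parallel fine sweeps, $n$ coarse sweeps and their transposes, exactly as for $\mathbf X_n$.

**Theorem 4.3.** *Assume (1.1), and let $n=1$ or $\rho\le c_0$. Then*

$$\Gamma^{-2}\mathbf X\le\mathbf X_n'\le\Gamma^2\mathbf X,\qquad\Gamma=C+C^n\Lambda_n.$$

*Under the hypotheses of Corollary 4.2, the corresponding block preconditioner therefore has a condition number bounded independently of $h$, $\hat m$ and $\hat k$.*

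*Proof.* Use local indices $0\le i\le\hat m$ on interval $k$, and let $U_i$ propagate from node $i$ to $T_k$. The source at step $i$ contributes $U_{i-1}f_i=U_iz_i-U_{i-1}z_{i-1}$ to the end value. Summation by parts gives

$$e_k:=Z_k-Z_k^0=\frac1{\hat m}\sum_{i=1}^{\hat m}U_iz_i. \tag{4.4}$$

Hence $\Delta T\|\mathbf e\|_2^2\le4\|\mathbf z\|_0^2$ by (2.1). With $\mathbf d=\mathbf Z^n-\mathbf Z^0$, we have

$$\|\mathbf z-\mathbf z^0\|_0^2\le\Delta T\|\mathbf e\|_2^2,\qquad\mathbf d=\mathbf e-\mathbf Q^n\mathbf e,\qquad z(1)-Z_{\hat k}^n=(\mathbf Q^n\mathbf e)_{\hat k}.$$

Proposition 3.4 now bounds (4.3) by $\Gamma^2\|\mathbf z\|_s^2$.

Conversely, $\mathbf Q^n\mathbf e=\mathbf Q^n(\mathbf I-\mathbf Q^n)^{-1}\mathbf d$. The same proposition bounds $\|\mathbf e\|_2$ and $\sqrt{s\hat k}\,|z(1)-Z_{\hat k}^n|$ by $(1+C^n\Lambda_n)\|\mathbf d\|_2$. Thus $\|\mathbf z\|_s^2\le\Gamma^2\mathbf f^T\mathbf X_n'\mathbf f$. The last assertion follows from Lemma 2.1. □

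## 5. Sharpness of the bounds

Let $\Omega=(0,1)$, and let $Y_h$ be the piecewise linear space on a uniform mesh. We take $\mathcal A(t)v=-(D(x,t)v_x)_x$ with $1/2\le D\le5/2$. Then (1.1) holds with $\|v\|^2=\frac12|v_x|^2$ and $\kappa=5$.

Fix $0<\alpha<1/2$. Put $\vartheta=\hat k^{-\alpha}$ and $j=\lceil\sqrt{\hat k}/\pi\rceil$. For $0<\epsilon\le1/2$, consider

$$D(x,t)=1+\vartheta\sin^2(\pi\hat kt)+\epsilon\vartheta\sin(2\pi\hat kt)\cos((j-1)\pi x). \tag{5.1}$$

This coefficient equals one at the coarse times and satisfies $|D(x,t)-D(x,t')|\le2\pi|t-t'|^\alpha$.

**Lemma 5.1.** *For each $n$ there is $\epsilon_n\in(0,1/2]$ with the following property. Let $\hat m\ge3$ and $\hat k\ge k_0(\alpha)$. Suppose that on $N$ consecutive coarse intervals $D$ is given by (5.1) and $\nu_k=\nu$, and that*

$$\epsilon\le\epsilon_n\sqrt{N/\hat k},\qquad\epsilon\vartheta\sqrt N\ge1/\epsilon_n. \tag{5.2}$$

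*Put $\bar\rho=1/\nu-1/\hat m+\vartheta$. Then, for all $h\le h_0(\hat k)$ and all $s\ge0$,*

$$\gamma_{\max}^{1/2}\ge c_n\sqrt{\hat m}\,\epsilon\vartheta\bar\rho^{\,n-1}N/\sqrt{\hat k}-1.$$

*Proof.* Number these intervals $1,\dots,N$. We use data that vanish at earlier times, so by causality all sequences may be restricted to these indices. By (5.2) we may assume $N\ge4n$.

On these intervals $F_k=F$ and $G_k=G=R_\nu(X)$, where $X$ is $\Delta T$ times the Galerkin matrix of $-\partial_x^2$. A superscript $\circ$ refers to $\epsilon=0$. In particular, $F^\circ$ is a function of $X$.

Let $\phi$ and $\psi$ be the first and $j$th normalized eigenvectors of $X$, with eigenvalues $\lambda_\phi$ and $\lambda_\psi$. As $h\to0$, they converge in $H^1$ to $\sqrt2\sin\pi x$ and $\sqrt2\sin j\pi x$. For large $\hat k$ and small $h$,

$$\lambda_\phi\le\frac{10}{\hat k},\qquad1\le\lambda_\psi\le2,\qquad M:=\int_0^1\cos((j-1)\pi x)\,\psi_x\phi_x\,dx\ge\sqrt{\hat k}.$$

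The last inequality holds because $M\to j\pi^2/2$.

*Part 1* (the uncoupled problem). The eigenvalue of $F^\circ$ corresponding to an eigenvalue $\lambda$ of $X$ is

$$f(\lambda)=\prod_{i=1}^{\hat m}\Big(1+\frac\lambda{\hat m}\big(1+\vartheta\sin^2(\pi i/\hat m)\big)\Big)^{-1}\le R_{\hat m}(\lambda)\le R_\nu(\lambda).$$

For $\lambda\in[1,2]$, formula (3.4) gives $R_\nu-R_{\hat m}\ge c(1/\nu-1/\hat m)$. The squared sines have mean $1/2$, so taking logarithms gives $R_{\hat m}-f\ge c\vartheta$.

Consequently, on sequences of multiples of any one eigenvector, $-\mathbf Q^\circ$ acts as a matrix with nonnegative entries. For $\psi$, its first subdiagonal is at least $c\bar\rho$.

*Part 2* (the coupling). We claim that $\chi=((F-F^\circ)\psi,\phi)$ satisfies

$$|\chi|\ge c\,\epsilon\vartheta/\sqrt{\hat k}. \tag{5.3}$$

By (3.3), $\chi=\tau\sum_i((A_i^\circ-A_i)\psi_i^\circ,p_i)$. Here $\psi_i^\circ$ is the forward trajectory of $\psi$ for $F^\circ$, and $p_i$ is the backward trajectory of $\phi$ for $F$.

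The difference $p_i-p_i^\circ$ solves the backward scheme with zero final value and source $\tau(A_i^\circ-A_i)p_i^\circ$. Testing with this difference gives

$$\tau\sum_i\|p_i-p_i^\circ\|^2\le C(\epsilon\vartheta)^2\,\tau\sum_i\|p_i^\circ\|^2\le C(\epsilon\vartheta)^2/\hat k.$$

Replacing $p_i$ by $p_i^\circ$ therefore changes $\chi$ by at most $C(\epsilon\vartheta)^2/\sqrt{\hat k}$.

With $q=(1+\lambda_\psi/\hat m)^{-1}$, we have $\psi_i^\circ=(q^i+O(\vartheta))\psi$ and $p_i^\circ=(1+O(1/\hat k))\phi$. Thus

$$\chi=-\frac{\epsilon\vartheta M}{\hat k}\Big(\frac1{\hat m}\sum_{1\le i<\hat m/2}(q^i-q^{\hat m-i})\sin\frac{2\pi i}{\hat m}+O(\vartheta)\Big).$$

Every term in the sum is nonnegative. At least $\hat m/12$ indices lie in $[\hat m/6,\hat m/3]$. Since $e^{-2}\le q^{\hat m}\le1/2$, each of these contributes at least a positive absolute constant. This proves (5.3) for large $\hat k$.

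*Part 3* (accumulation). Put $\mathbf e=(\psi,\dots,\psi)$ and $\mathbf V=\mathbf Q-\mathbf Q^\circ$. Lemmas 3.1 and 3.2 show that $\mathbf V$ has $\mathcal E$-operator norm at most $C\epsilon\vartheta$. By (3.9), those of $\mathbf Q$ and $\mathbf Q^\circ$ are at most $C\bar\rho$. Since $\|\mathbf e\|_{\mathcal E}\le2\sqrt N$ and $\vartheta\le\bar\rho$,

$$\mathbf Q^n\mathbf e=(\mathbf Q^\circ)^n\mathbf e+\sum_{i=0}^{n-1}(\mathbf Q^\circ)^i\mathbf V(\mathbf Q^\circ)^{n-1-i}\mathbf e+\mathbf w,\qquad\|\mathbf w\|_{\mathcal E}\le C_n\epsilon^2\vartheta\bar\rho^{\,n-1}\sqrt N.$$

The first term has no $\phi$-component. For a sequence $(\theta_k\psi)$, the $\phi$-component of its image under $\mathbf V$ at index $k$ is

$$\chi\sum_{k'<k}R_\nu(\lambda_\phi)^{k-1-k'}\theta_{k'}.$$

These powers of $R_\nu(\lambda_\phi)$ are at least $e^{-10}$.

By Part 1, the $\phi$-components of the $n$ terms in the sum all have the same sign, so we may keep only $i=0$. For this term, $(-1)^{n-1}\theta_{k'}\ge(c\bar\rho)^{n-1}$ whenever $k'\ge n$. The first condition in (5.2) absorbs $\mathbf w$, and we obtain

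$$|((\mathbf Q^n\mathbf e)_k,\phi)|\ge\beta:=c_n\epsilon\vartheta\bar\rho^{\,n-1}N/\sqrt{\hat k},\qquad N/2\le k\le N. \tag{5.4}$$

*Part 4* (the fine grid). We have $|(\mathbf Q^n\mathbf e)_k|\le C_n\bar\rho^{\,n}\sqrt N$. By (3.2), the $\phi$-component of the homogeneous fine solution starting from this vector changes by at most $C_n\bar\rho^{\,n}\sqrt{N/\hat k}$ during one interval. The second condition in (5.2) makes this at most $\beta/2$.

Let $\mathbf z$ equal $\psi$ at $T_1,\dots,T_{N-1}$ and vanish at every other fine node. Then $\|\mathbf z\|_s\le\sqrt{N\tau}$. On at least $N/4$ full intervals, $|z-z^n|\ge\beta/2$. Hence $\|\mathbf z-\mathbf z^n\|_0\ge\frac14\beta\sqrt{N\Delta T}$, and the triangle inequality completes the proof. □

**Theorem 5.2.** *Let $0<\alpha<1/2$, $\hat m\ge3$ and $s\ge0$. Let $\nu_k=\nu$ for all $k$, and take $h\le h_0(\hat k)$.*

(a) *For each $n$ and all sufficiently large $\hat k$, there is a smooth coefficient satisfying (1.3) with $L=4\pi$ for which*

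$$\gamma_{\max}^{1/2}\ge c_n\sqrt{\hat m}\,(\delta+\hat k^{-\alpha})^{n-1}\hat k^{1/2-\alpha}-1. \tag{5.5}$$

(b) *There is a single continuous coefficient, depending only on $\alpha$ and satisfying (1.3) with $L=8\pi$, with the following property. For every $n$ and all large $i$, (5.5) holds at $\hat k=2^{i^2}$ with $c_n$ replaced by $4^{-i}c_n=c_n\hat k^{-o(1)}$.*

*Proof.* For (a), apply Lemma 5.1 with $N=\hat k$ and $\epsilon=\epsilon_n$.

For (b), define $D$ on $[2^{-i},2^{1-i}]$ by (5.1) with $\hat k=2^{i^2}$ and $\epsilon=2^{-i}$, and put $D(x,0)=1$. Each piece equals one at both ends of its time interval, so joining the pieces at most doubles the Hölder constant. The $i$th piece occupies $N=2^{-i}\hat k$ coarse intervals. For each fixed $n$, both conditions in (5.2) hold for large $i$. □

In (a) we have $\omega\le4\hat k^{-\alpha}$, so the term $\sqrt{\hat m}\,\rho^{n-1}\omega\sqrt{\hat k}$ in Theorem 4.1 is attained up to a constant depending on $n$. For $\nu=1$ we have $\delta\ge2/3$, and (b) gives

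$$\gamma_{\max}\ge\hat m\,\hat k^{1-2\alpha-o(1)}\qquad\text{for every fixed }n.$$

For arbitrary $\nu$, it gives $\gamma_{\max}\ge\hat m\,\hat k^{1-2n\alpha-o(1)}$ whenever $\alpha<1/(2n)$. Both thresholds in Corollary 4.2 are therefore sharp. By Lemma 2.1, for fixed $r$, $s$ and $\mathcal B$, the condition number of $\widetilde{\mathbf P}^{-1}\mathbf H$ grows at least as fast.

*Remark 2.* For $\nu=1$, averaging the coefficient over each coarse interval does not help. Delete the $\sin^2$ term from (5.1). The average is then one, so $G$ is unchanged. Part 1 of the proof still gives the lower bound $c\bar\rho$, because $\delta\ge2/3$, and the other parts are unaffected.

*Remark 3.* The variant (4.3) has the same thresholds. In the setting of (a), take $z_l=\psi$ for $l<\hat l$ and $z_{\hat l}=0$. By (4.4) and the telescoping in (3.3), $e_k=b\psi+O(\vartheta)$ for $k<\hat k$, with a fixed $b\in[e^{-2},1]$. By (5.4), the image of the main term under $\mathbf Q^n$ has 2-norm at least $c_n\bar\rho^{\,n-1}\vartheta\hat k$. By (3.5), the image of the remainder has 2-norm at most $C_n\bar\rho^{\,n-1}(1+\vartheta\sqrt{\hat k})\vartheta\sqrt{\hat k}$, which is of lower order. Since $\mathbf Z^n-\mathbf Z^0=\mathbf e-\mathbf Q^n\mathbf e$, (5.5) holds for $\mathbf X_n'$ without the factor $\sqrt{\hat m}$.

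It remains to show that the terminal penalty needs special treatment.

**Proposition 5.3.** *Let $D=1$, $\hat m\ge2$ and $\hat k\ge n+2$. Suppose that $X$ has an eigenvalue in $[1,2]$, as it does for large $\hat k$ and small $h$. If all $\nu_k=1$, then*

$$\gamma_{\max}\ge e^{-4}\,18^{-2n}\,s\hat m\hat k.$$

*For $n=1$ and arbitrary $\nu_k$, we have $\gamma_{\max}\ge c\,\delta_{\hat k-1}^2\,s\hat m\hat k$.*

*Proof.* Let $\lambda\in[1,2]$ be such an eigenvalue, with normalized eigenvector $\psi$. Let $\mathbf z$ equal $\psi$ at $T_{\hat k-1-n}$ and vanish at all other nodes, so that $\|\mathbf z\|_s^2\le\tau$. Only the first subdiagonal of $\mathbf Q$ contributes to $(\mathbf Q^n\mathbf Z)_{\hat k-1}$. If all $\nu_k=1$, this gives

$$|z^n(1)|=R_{\hat m}(\lambda)\big(R_1(\lambda)-R_{\hat m}(\lambda)\big)^n\ge e^{-2}18^{-n},$$

because $R_1-R_{\hat m}\ge R_1-R_2\ge1/18$ on $[1,2]$. Now use $\|\mathbf z^n\|_s^2\ge s|z^n(1)|^2$. For the second assertion, use $R_{\nu_{\hat k-1}}(\lambda)-R_{\hat m}(\lambda)\ge c\delta_{\hat k-1}$ instead. □

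*Remark 4.* For $n=1$, a bound $\gamma_{\max}=O(\hat m)$ thus forces $\nu_{\hat k-1}$ to be at least a constant multiple of $\min(\hat m,\sqrt{s\hat k})$. The number of additional steps in (4.2) has the optimal order when $\hat m\ge\sqrt{s\hat k}$. The constants stated in [13, Theorem 4.1] do not involve $s$. Proposition 5.3 shows that they cannot hold for all $s$, although it does not affect the case $s=0$.

## 6. Conclusion

For backward Euler discretizations of uniformly coercive problems, Hölder continuity of order $1/2$ in time is the sharp threshold for scalability of the standard block parareal preconditioner without a terminal penalty. With a penalty, the same regularity suffices after a short graded refinement of the coarse steps. Below the threshold, additional iterations help only if the coarse step is also refined, and the threshold then becomes $1/(2n)$.

The lower bounds concern spectral constants and condition numbers. We do not prove lower bounds on MINRES iteration counts for particular right-hand sides, and we report no numerical experiments.

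## References

[1] A. Bouillon, G. Samaey, and K. Meerbergen. On generalized preconditioners for time-parallel parabolic optimal control. *SIAM J. Sci. Comput.*, 46(4):A2298–A2323, 2024.

[2] D. Braess and P. Peisker. On the numerical solution of the biharmonic equation and the role of squaring matrices for preconditioning. *IMA J. Numer. Anal.*, 6:393–404, 1986.

[3] M. Crocoll, R. Maier, and J. Storn. A parallel-in-time solver via orthogonal decompositions. arXiv:2612.41044.

[4] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38(2):649–655, 2017.

[5] V. A. Dobrev, Tz. Kolev, N. A. Petersson, and J. B. Schroder. Two-level convergence theory for multigrid reduction in time (MGRIT). *SIAM J. Sci. Comput.*, 39(5):S501–S527, 2017.

[6] X. Du, M. Sarkis, C. E. Schaerer, and D. B. Szyld. Inexact and truncated parareal-in-time Krylov subspace methods for parabolic optimal control problems. *Electron. Trans. Numer. Anal.*, 40:36–57, 2013.

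[7] S. Fackler. J.-L. Lions' problem concerning maximal regularity of equations governed by non-autonomous forms. arXiv:1601.08012.

[8] M. J. Gander and E. Hairer. Nonlinear convergence analysis for the parareal algorithm. In *Domain Decomposition Methods in Science and Engineering XVII*, pages 45–56. Springer, 2008.

[9] M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.*, 29(2):556–578, 2007.

[10] B. H. Haak and E. M. Ouhabaz. Maximal regularity for non-autonomous evolution equations. arXiv:1402.1136.

[11] X.-L. Lin and S.-L. Wu. A parallel-in-time preconditioner for Crank–Nicolson discretization of a parabolic optimal control problem. *J. Comput. Appl. Math.*, 451:116106, 2024.

[12] J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris Sér. I Math.*, 332(7):661–668, 2001.

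[13] T. P. Mathew, M. Sarkis, and C. E. Schaerer. Analysis of block parareal preconditioners for parabolic optimal control problems. *SIAM J. Sci. Comput.*, 32(3):1180–1200, 2010. Statements and numbering are quoted from the Worcester Polytechnic Institute repository version.

[14] M. Neumüller and I. Smears. Time-parallel iterative solvers for parabolic evolution equations. arXiv:1802.08126.

[15] L. Niebel. Lions' maximal regularity problem for divergence-form differential operators: failure at the $\frac12$-Hölder endpoint. arXiv:2608.11194.

[16] D. Ruprecht, R. Speck, and R. Krause. Parareal for diffusion problems with space- and time-dependent coefficients. arXiv:1401.7829.

[17] B. S. Southworth. Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time. *SIAM J. Matrix Anal. Appl.*, 40(2):564–608, 2019.

[18] B. S. Southworth, W. Mitchell, A. Hessenthaler, and F. Danieli. Tight two-level convergence of linear Parareal and MGRIT: extensions and implications in practice. arXiv:2010.11879.

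[19] V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems.* Second edition, Springer, 2006.
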